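# Eigenvector Cuts Are Instance-Optimal up to a Polynomial for the SDP Verification of Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semidefinite programming (SDP) relaxation of a ReLU network can be tightened by partitioning the input set or by adding non-convex cuts. Ma and Sojoudi proposed secant cuts along eigenvectors and asked which directions to use and how many cuts are needed. We give a sequential algorithm of this kind that competes with the best possible partition on every network. Suppose that some partition of a Euclidean input ball into $T$ pieces, of any shape, yields the SDP bound $\tau$. Then $T^{O(1/\epsilon^2)}$ secant cuts prove every bound above $\tau+\epsilon L$, where $L$ is the SDP Lipschitz constant times the radius. The number of cuts does not depend on the input dimension, width or depth, and the algorithm knows neither the partition nor $T$. For $\ell_\infty$ inputs and cuts on hidden neurons, the same count holds against every branching or cutting-plane proof of size $T$ and normalized margin $\epsilon$. Under the Gap Exponential Time Hypothesis, the exponent $1/\epsilon^2$ is optimal among all algorithms.

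**Index Terms:** neural networks, robustness, semidefinite programming, disjunctive programming, instance optimality

## I. Introduction

The SDP relaxation of [1] is among the strongest tractable methods for certifying ReLU networks, but it is generally not tight [2]. Building on [3], Ma and Sojoudi [4] tighten it with disjunctive secant cuts along eigenvectors of a relaxed solution. They single out two design questions: the choice of the directions and the number of cuts. Their exactness statement takes both the number of iterations and the number of secants to infinity.

A natural benchmark for these questions is the best branching strategy for the network at hand. Existing results fall short of it. In [5], finding an optimal partition for the linear relaxation is shown to be NP-hard, and an SDP branching rule is designed to minimize a worst-case error. In integer programming, even full strong branching can build trees exponentially larger than necessary [6]. For Boolean search trees, a quasi-polynomial guarantee is known [7], and a polynomial one would contradict the Exponential Time Hypothesis [8]. We know of no earlier rule for SDP verification with a polynomial guarantee in unbounded dimension.

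This paper makes four contributions:

- An algorithm that adds $2^{O(1/\gamma)}$ closed-form secant cuts and either certifies the network or finds a relaxed counterexample whose rank-one violation has no eigenvalue above $\gamma$ (Theorem 1).
- A polynomial simulation, by this algorithm, of every branching or cutting-plane proof with a fixed margin (Theorem 2).
- For Euclidean balls, a comparison with every input partition that needs no margin assumption (Theorem 3).
- A matching conditional lower bound on the exponent (Theorem 4).

Several ideas come from elsewhere. Reducing covariance by conditioning underlies [9] and [10], and Eldan [11] decomposes a given measure into components of small covariance at a small cost in entropy. These works start from a distribution or a high-degree pseudo-distribution, whereas we only have the basic SDP. Our measure of progress is that of the perceptron [12]. Karnin et al. [13] solve the furthest hyperplane problem on $m$ points with margin $\theta$ in time $m^{O(1/\theta^2)}$, and Section VI borrows their way of forcing nearly Boolean vectors on a ball.

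### A. Notations

The Euclidean and spectral norms are written $\|\cdot\|$, and $B$ is the closed unit ball of $\mathbb R^n$. Let
$$\mathcal M=\{(y,Y):\ Y\succeq yy^\top,\ \operatorname{tr}Y\le1\}.$$
For $M=(y,Y)$ and a quadratic $q(\xi)=\xi^\top A\xi+b^\top\xi+q_0$, put $M[q]=\langle A,Y\rangle+b^\top y+q_0$. Since $M\in\mathcal M$ is the moment pair of a Gaussian vector, $q\ge0$ on $\mathbb R^n$ implies $M[q]\ge0$.

The *lift* of $\xi\in B$ is $(\xi,\xi\xi^\top)$. For a Borel set $P\subseteq B$, let $\mathcal H(P)$ be the convex hull of the lifts of its points. Equivalently, $\mathcal H(P)$ is the set of moment pairs of random vectors with values in $P$. Constants hidden in $O(\cdot)$ are absolute.

## II. Problem Statement

Consider the network
$$x^{[0]}=x,\qquad x^{[k]}=\operatorname{ReLU}(W^{[k-1]}x^{[k-1]}+b^{[k-1]}),\qquad k=1,\dots,K.$$
Let $f(x)=c^\top x^{[K]}$ and $f^*=\max_{x\in\mathcal X}f(x)$, where $\mathcal X$ is an $\ell_\infty$ or $\ell_2$ ball with center $\bar x$ and radius $R$. Given $\tau$, the task is to prove that $f^*<\tau$.

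### A. SDP Relaxation

We use the Gram form of the relaxation. It has a unit vector $\vec e$ and a vector $\vec x_i^{[k]}$ for each input and neuron. A neuron $\vec z=\vec x_i^{[k]}$ with preactivation $\vec\chi=\sum_jW^{[k-1]}_{ij}\vec x_j^{[k-1]}+b_i^{[k-1]}\vec e$ must satisfy
$$\vec z\cdot(\vec z-\vec\chi)=0,\qquad \vec e\cdot\vec z\ge0,\qquad \vec e\cdot\vec z\ge\vec e\cdot\vec\chi. \tag{1}$$
The numbers $\|\vec x_i^{[0]}-\bar x_i\vec e\|$ must form a vector of $\ell_\infty$ norm, respectively $\ell_2$ norm, at most $R$. The objective is $\sum_ic_i\,\vec e\cdot\vec x_i^{[K]}$. Since (1) implies $\|\vec z\|\le\|\vec\chi\|$, the feasible Gram matrices form a compact convex set. Sections III and IV allow any further valid linear or semidefinite constraints, including the interval constraints of [4].

Choose *branching variables* $\xi\in\mathbb R^n$: either the inputs alone, or the inputs together with the activations. Translate and scale them so that their block $(y,Y)$ of every feasible Gram matrix lies in $\mathcal M$. For example, $\xi=(x-\bar x)/(R\sqrt n)$ works for an $\ell_\infty$ ball.

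Let $\mathcal N\subseteq\mathcal M$ be the set of these blocks over all feasible points with objective at least $\tau$. It is compact and convex. If $\vec\chi$ is a multiple of $\vec e$, then (1) forces $\vec z=\operatorname{ReLU}(\vec e\cdot\vec\chi)\vec e$. Hence $f^*<\tau$ if and only if $\mathcal N$ contains no lift. We assume $\mathcal N\ne\emptyset$, since otherwise no cut is needed.

### B. Secant Cuts

Take a unit vector $\phi$ and cover $[-1,1]$ by $Q$ consecutive intervals of length $\Delta$. The secant inequality for the interval with midpoint $a$ is
$$M[(\phi^\top\xi-a)^2]\le\Delta^2/4. \tag{2}$$
Every lift satisfies at least one of these $Q$ inequalities.

The *current relaxation* is $\mathcal N$ intersected with the cuts added so far. An inequality $M[q]\ge0$ is a *secant cut* if, for each of the $Q$ intervals, it holds at all points of the current relaxation that satisfy (2). These are the cuts of [3], [4], with the semidefinite constraint and the earlier cuts retained in each term. They never remove a lift, so an empty current relaxation proves $f^*<\tau$.

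We count cuts and SDP solves. SDP solutions and eigendecompositions are taken to be exact.

## III. Limits of Non-Convex Cuts

### A. Certificates

We first describe the methods with which the algorithm will be compared. Vectors $\vec e,\vec\xi_1,\dots,\vec\xi_n$ in a Hilbert space *realize* $(y,Y)$ if $\|\vec e\|=1$, $\vec e\cdot\vec\xi_i=y_i$ and $\vec\xi_i\cdot\vec\xi_j=Y_{ij}$. Define
$$d(M,M')=\inf\Big(\sum_i\|\vec\xi_i-\vec\xi_i'\|^2\Big)^{1/2},$$
where the infimum is over realizations of $M$ and $M'$ that share $\vec e$. Random vectors give realizations in $L^2$ with $\vec e=1$.

A *certificate of size $T$ and margin $\epsilon>0$* is a cover of $B$ by Borel sets $P_1,\dots,P_T\subseteq B$ such that every $\mathcal H(P_j)$ is at distance at least $\epsilon$ from $\mathcal N$.

The leaves of a spatial branch-and-bound proof form such a cover, because every convex relaxation of a leaf $P$ contains $\mathcal H(P)$. The margin measures how decisively the leaves are pruned. Cutting-plane proofs also give covers, even if they reuse their cuts.

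A *cutting-plane proof* for a set $\mathcal K\subseteq\mathcal M$ adds inequalities $M[q_t]\ge0$ until no point of $\mathcal K$ remains. Each step is of one of two kinds.

- **Disjunctive, of cost $Q$.** There are closed convex sets $\Gamma_{t,1},\dots,\Gamma_{t,Q}$ that together contain all lifts, and the inequality holds at every remaining point of $\mathcal K$ in each of them.
- **Free, of cost zero.** We have $q_t(\xi)\ge0$ for every $\xi\in B$ that satisfies the earlier inequalities.

This allows secant cuts in arbitrary directions with arbitrary breakpoints. Free steps allow any nonlinear reasoning from the inequalities already added, including sums of squares of any degree.

**Proposition 1.** *If $\mathcal K$ has a cutting-plane proof of total cost $T-1$, then $B$ is covered by $T$ Borel sets $P$ with $\mathcal H(P)\cap\mathcal K=\emptyset$.*

*Proof.* For a disjunctive step $t$, let $P_{t,i}$ consist of the points $\xi\in B$ that satisfy the earlier inequalities, have their lift in $\Gamma_{t,i}$, and have $q_t(\xi)<0$. Let $P_0$ consist of the points that satisfy all the inequalities. The first inequality violated by a point cannot be free, so these sets cover $B$.

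Every $M\in\mathcal H(P_{t,i})$ satisfies the earlier inequalities, lies in $\Gamma_{t,i}$, and has $M[q_t]<0$. Hence $M\notin\mathcal K$. Every $M\in\mathcal H(P_0)$ satisfies all the inequalities, so again $M\notin\mathcal K$. ∎

In particular, a proof for the open $\epsilon$-neighborhood of $\mathcal N$ gives a certificate of margin $\epsilon$.

### B. Flat Points

Call $M=(y,Y)\in\mathcal M$ *$\gamma$-flat* if $Y-yy^\top\preceq\gamma I$. Such a point can have a large trace gap, but no direction carries much of it. The next lemma shows that it obstructs all small certificates.

We use two standard facts about a standard Gaussian vector $g$.

- By the Poincaré inequality, a $\Lambda$-Lipschitz function of $g$ has variance at most $\Lambda^2$.
- By Talagrand's inequality [14], if the law of $g'$ has relative entropy $H$ with respect to that of $g$, then the two can be coupled so that $\mathbb E\|g-g'\|^2\le2H$.

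**Lemma 1.** *Let $M$ be $\gamma$-flat, and let Borel sets $P_1,\dots,P_T\subseteq B$ cover $B$, with $T\ge2$. Then there are $j$ and $M'\in\mathcal H(P_j)$ with*
$$d(M,M')\le\sqrt{7\gamma\ln T}.$$

*Proof.* Put $G(g)=y+(Y-yy^\top)^{1/2}g$. This map is $\sqrt\gamma$-Lipschitz, and $G(g)$ has moment pair $M$. Let $\pi$ be the nearest-point projection onto $B$. Since $\mathbb E\|G(g)\|\le\sqrt{\operatorname{tr}Y}\le1$,
$$\mathbb E\|G(g)-\pi G(g)\|^2=\mathbb E(\|G(g)\|-1)_+^2\le\operatorname{Var}\|G(g)\|\le\gamma.$$

For some $j$, the event $\pi G(g)\in P_j$ has probability at least $1/T$. Let $g'$ have the law of $g$ conditioned on this event. Its relative entropy is at most $\ln T$. Since $\pi$ is 1-Lipschitz, Talagrand's coupling gives
$$\mathbb E\|\pi G(g)-\pi G(g')\|^2\le2\gamma\ln T.$$
The moment pair $M'$ of $\pi G(g')$ lies in $\mathcal H(P_j)$. By the triangle inequality in $L^2$,
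$$d(M,M')\le\sqrt\gamma\,(1+\sqrt{2\ln T})\le\sqrt{7\gamma\ln T}.\qquad∎$$

## IV. Sequential Construction of Eigenvector Cuts

We now show that flat points are the only obstruction to a short sequence of secant cuts.

### A. Choosing the Directions

Flatness is not a convex condition, but it has a convex sufficient condition once a center $\mu\in\mathbb R^n$ is fixed. The matrix
$$S_\mu(M)=Y-y\mu^\top-\mu y^\top+\mu\mu^\top$$
is affine in $M$ and equals $(Y-yy^\top)+(y-\mu)(y-\mu)^\top$. Consider the SDP
$$\min_{M\in\mathcal N}\ \lambda_{\max}(S_\mu(M)). \tag{3}$$
It is the original relaxation with the objective threshold and one additional matrix inequality.

If the value of (3) is at most $\gamma$, its minimizer is $\gamma$-flat. Otherwise, the minimax theorem gives an optimal dual matrix $Z\succeq0$ of trace one with $\langle Z,S_\mu(M)\rangle>\gamma$ throughout $\mathcal N$. Write $Z=\sum_jw_j\phi_j\phi_j^\top$, with orthonormal $\phi_j$ and $w_1\ge\dots\ge w_n\ge0$. Put $u=\xi-\mu$ and $u_j=\phi_j^\top u$. Then
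$$w_j\le\frac1j,\qquad M\Big[\sum_jw_ju_j^2\Big]>\gamma\quad\text{for all }M\in\mathcal N. \tag{4}$$
By complementary slackness, the $\phi_j$ with $w_j>0$ are top eigenvectors of $S_\mu$ at the minimizer. The algorithm splits along $\phi_1,\phi_2,\dots$ in this order.

### B. Constructing the Cuts

Fix $0<\gamma\le1$ and set
$$\delta=\frac\gamma{96},\quad r=\Big\lceil\frac4\gamma\Big\rceil,\quad \kappa_j=\frac{2r}j,\quad \Delta_j=\sqrt{\frac{2\delta j}r},\quad t_k=\sqrt{\frac{4k\delta}3}.$$
For an integer $p$, the procedure Ball$(\mu,p)$ establishes the inequality
$$M[\|\xi-\mu\|^2]\ge p\delta. \tag{5}$$
This holds automatically when $p\le0$. For $\mu=0$ and $p=p_0:=\lfloor1/\delta\rfloor+1$, it contradicts $\operatorname{tr}Y\le1$.

The intermediate cuts are indexed by tuples $a=(a_1,\dots,a_k)$ of interval midpoints, with $a_j\in\Delta_j\mathbb Z$. They have the form $M[\Phi_a]\ge0$, where
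$$\Phi_a(\xi)=\|u\|^2-p\delta+\sum_{j\le k}\big(\kappa_j(u_j-a_j)^2-\delta\big). \tag{6}$$
The empty tuple gives (5). No cut generating program has to be solved.

---

**Algorithm 1: Eigenvector cuts with threshold $\gamma$**

Run Ball$(0,p_0)$. If it returns, report $f^*<\tau$.

**Ball$(\mu,p)$**

1. If $p\le0$, return.
2. Solve (3). If its value is at most $\gamma$, output the minimizer and halt the algorithm.
3. Compute $\phi_1,\dots,\phi_n$, create empty lists $V_1,\dots,V_r$, and run Split on the empty tuple.

**Split$(a_1,\dots,a_k)$**, using the data of the enclosing call to Ball

1. If $k\ge1$ and $\|a\|^2\ge12k\delta$, let $v_a$ be the unit vector along $\sum_ja_j\phi_j$. If no $v\in V_k$ has $v^\top v_a\ge1/2$, add $v_a$ to $V_k$ and run Ball$(\mu+t_kv_a,\ p-k)$. Whether or not $v_a$ was added, return.
2. If $k=\min(r,n)$, return.
3. Run Split$(a_1,\dots,a_{k+1})$ for each $a_{k+1}\in\Delta_{k+1}\mathbb Z$ within $\Delta_{k+1}/2$ of the range of $u_{k+1}$ on $B$. Then add the cut $M[\Phi_a]\ge0$.

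---

**Lemma 2.** *When* Split$(a)$ *returns, $M[\Phi_a]\ge0$ holds on the current relaxation. Consequently, (5) holds when* Ball$(\mu,p)$ *returns. Every added inequality is a secant cut.*

*Proof.* We use induction on the order in which calls return, and treat the three steps of Split in turn.

*Step 1.* Let $\Pi$ be the orthogonal projection onto the span of $\phi_1,\dots,\phi_k$. Put $h=\sum_ja_j\phi_j$ and $t=t_k$, so that $\|h\|\ge3t$. On return, some $v\in V_k$ satisfies $v^\top h\ge3t/2$, and Ball$(\mu+tv,p-k)$ has returned. Since $\Pi v=v$,
$$\begin{aligned}
\|u\|^2+2\|\Pi u-h\|^2-\|u-tv\|^2
&=2\|\Pi u-h\|^2+2t\,v^\top(\Pi u-h)+2t\,v^\top h-t^2\\
&\ge-\tfrac12t^2+3t^2-t^2=2k\delta.
\end{aligned}$$
Since $\kappa_j\ge2$ for $j\le r$, it follows that
$$\Phi_a(\xi)\ge\|\xi-\mu-tv\|^2-(p-k)\delta\quad\text{for all }\xi\in\mathbb R^n.$$
Applying $M$ and using the completed call to Ball gives $M[\Phi_a]\ge0$.

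*Step 2.* No prefix of $a$, including $a$ itself, triggered Step 1. Thus $\sum_{j\le i}(a_j^2-\gamma/8)\le0$ for all $i\le k$. The weights $w_j$ are nonnegative, nonincreasing and sum to one, so summation by parts gives $\sum_{j\le k}w_ja_j^2\le\gamma/8$.

Indices $j>k$ occur only if $k=r$, and then $w_j\le1/r$. Using also $u_j^2\le2a_j^2+2(u_j-a_j)^2$, we obtain
$$\sum_jw_ju_j^2\le\frac\gamma4+\sum_{j\le k}\frac2j(u_j-a_j)^2+\frac{\|u\|^2}r
=\frac\gamma4+\frac{\Phi_a(\xi)+(p+k)\delta}r.$$
Here $p\delta\le p_0\delta\le2$, so $(p+k)\delta/r\le\gamma/2+\delta$. By (4), every $M\in\mathcal N$ has $M[\Phi_a]/r>\gamma/4-\delta>0$.

*Step 3.* The intervals with midpoints $a_{k+1}$ cover the range of $u_{k+1}$ on $B$. Since $\kappa_j\Delta_j^2/4=\delta$, the secant inequality for $a'=(a,a_{k+1})$ reads
$$M[\kappa_{k+1}(u_{k+1}-a_{k+1})^2-\delta]\le0.$$
By (6), this says that $M[\Phi_a]\ge M[\Phi_{a'}]$. The right side is nonnegative on the current relaxation by induction. Hence the new inequality is a secant cut. ∎

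### C. Number of Cuts

**Theorem 1.** *Algorithm 1 either proves $f^*<\tau$ or outputs a $\gamma$-flat point of $\mathcal N$. It solves $2^{O(1/\gamma)}$ SDPs and adds $2^{O(1/\gamma)}$ secant cuts, each with $O(1/\gamma)$ intervals.*

*Proof.* The first statement follows from Lemma 2 and the choice of $p_0$.

The vectors in $V_k$ are unit vectors in a $k$-dimensional space, with pairwise distances greater than one. Balls of radius $1/2$ around them are disjoint and lie in a ball of radius $3/2$. Hence $|V_k|\le3^k$.

Let $N(p)$ be the largest number of SDPs solved during a call Ball$(\mu,p)$. Then $N(p)=0$ for $p\le0$, and otherwise
$$N(p)\le1+\sum_{k\ge1}3^kN(p-k).$$
Since $\sum_{k\ge1}(3/7)^k=3/4$, induction gives $N(p)\le7^p$.

Apart from its recursive calls to Ball, one call adds at most one cut for each tuple of length $k<r$ with $\|a\|^2\le12k\delta$. For fixed $k$, the number of such tuples is at most
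$$\sum_ae^{k-\|a\|^2/(12\delta)}
=e^k\prod_{j\le k}\sum_{i\in\mathbb Z}e^{-i^2j/(6r)}
\le e^r\prod_{j\le r}\Big(1+\sqrt{6\pi r/j}\Big).$$
This is at most $(6e)^r\sqrt{r^r/r!}\le27^r$. The total number of cuts is therefore at most $7^{p_0}\,r\,27^r=2^{O(1/\gamma)}$. Each disjunction has at most $2/\Delta_1+2=O(1/\gamma)$ intervals. ∎

The *sequential algorithm* runs Algorithm 1 with $\gamma=1,\frac12,\frac14,\dots$ until it obtains a proof. It has no parameters. If $f^*<\tau$, then $\lambda_{\max}(Y-yy^\top)$ has a positive minimum on the compact set $\mathcal N$. The algorithm therefore stops after finitely many cuts, each with finitely many intervals.

Our first main result compares this algorithm with all certificates.

**Theorem 2.** *Suppose that $\mathcal N$ has a certificate of size $T\ge2$ and margin $\epsilon\in(0,1]$. Then the sequential algorithm proves $f^*<\tau$ with $T^{O(1/\epsilon^2)}$ SDP solves and secant cuts. Each cut uses $O(\epsilon^{-2}\log T)$ intervals.*

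*Proof.* By Lemma 1, $\mathcal N$ has no $\gamma$-flat point once $\gamma\le\epsilon^2/(8\ln T)$. By Theorem 1, the algorithm stops no later than the first such threshold. That threshold is at least $\epsilon^2/(16\ln T)$. Summing the bounds of Theorem 1 over the rounds gives the result. ∎

Unsuccessful rounds also carry information. By Lemma 1, the flat point that such a round returns proves that every certificate of size $T\ge2$ and margin $\epsilon$ has $\ln T\ge\epsilon^2/(7\gamma)$.

## V. Geometric Analysis of Input Partitions

For Euclidean input sets, the geometry of (1) lets us remove the margin assumption. Absorb $\bar x$ and $R$ into the first layer, so that $\mathcal X=B$, and take $\xi=x$. In this section the neurons are constrained only by (1).

For $M\in\mathcal M$, let $F(M)$ be the optimal SDP value when the input block is fixed to $M$. Thus $\mathcal N=\{M\in\mathcal M:F(M)\ge\tau\}$. Define
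$$\hat f_T=\inf_{P_1\cup\dots\cup P_T=B}\ \max_j\ \sup_{M\in\mathcal H(P_j)}F(M).$$
This is the best bound obtainable from $T$ Borel pieces, even if each piece is described by *all* of its valid quadratic inequalities.

Let $L$ be the supremum of $\|\sum_ic_i\vec h_i^{[K]}\|$ over families of vectors that satisfy $\sum_i\|\vec h_i^{[0]}\|^2\le1$ and
$$\vec h_i^{[k]}\cdot\Big(\vec h_i^{[k]}-\sum_jW_{ij}^{[k-1]}\vec h_j^{[k-1]}\Big)\le0\quad\text{for every neuron}. \tag{7}$$
This is the primal form of the SDP Lipschitz bound of [15] with one multiplier per neuron. It is at most $\|c\|\prod_k\|W^{[k]}\|$.

**Lemma 3.** *For all $M,M'\in\mathcal M$, we have $|F(M)-F(M')|\le L\,d(M,M')$.*

*Proof.* First consider one neuron, and put $\vec s=2\vec z-\vec\chi$. Then (1) becomes
$$\|\vec s\|=\|\vec\chi\|,\qquad \vec e\cdot\vec s\ge|\vec e\cdot\vec\chi|. \tag{8}$$
We claim that for any $\vec\chi'$ there is $\vec s'$ such that $(\vec s',\vec\chi')$ satisfies (8) and $\|\vec s-\vec s'\|\le\|\vec\chi-\vec\chi'\|$.

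If either preactivation is zero, take $\vec s'=\|\vec\chi'\|\vec e$. Otherwise, let $\theta,\theta'\in[0,\pi/2]$ be the angles that $\vec\chi,\vec\chi'$ make with the line through $\vec e$. By (8), the angle $\alpha$ between $\vec s$ and $\vec e$ is at most $\theta$. Rotate $\vec s$ toward $\vec e$ by $(\alpha-\theta')_+$ and rescale it to length $\|\vec\chi'\|$. The resulting vector $\vec s'$ satisfies (8). The angle of rotation is at most $|\theta-\theta'|$, which is at most the angle between $\vec\chi$ and $\vec\chi'$. The law of cosines now proves the claim.

With $\vec z'=(\vec s'+\vec\chi')/2$, the inequality in the claim is equivalent to
$$(\vec z-\vec z')\cdot\big((\vec z-\vec z')-(\vec\chi-\vec\chi')\big)\le0.$$

Now take joint realizations of $M$ and $M'$ at distance $D$. Enlarge the Hilbert space so that the realization of $M$ extends to an optimal solution for $F(M)$. This is possible because any two realizations of $M$ are isometric.

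Applying the claim layer by layer gives a feasible solution with input block $M'$. The differences between the two solutions satisfy (7), since the biases cancel. By homogeneity, the two objective values differ by at most $LD$. Taking the infimum over $D$ gives $F(M')\ge F(M)-L\,d(M,M')$. The reverse inequality follows by symmetry. ∎

This gives our second main result.

**Theorem 3.** *For every network, every $T\ge2$, every $\epsilon\in(0,1]$ and every $\tau>\hat f_T+\epsilon L$, the sequential algorithm proves $f^*<\tau$ with $T^{O(1/\epsilon^2)}$ SDP solves and secant cuts.*

*Moreover, let $v(\gamma)$ be the maximum of $F$ over the $\gamma$-flat points. There is an absolute constant $C$ such that, for $0<\gamma\le1$ and $T\geq 2$,*
$$\hat f_T\ge v(\gamma)-L\sqrt{7\gamma\ln T},\qquad\text{and}\qquad \hat f_T\le v(\gamma)\ \text{ if }T\ge2^{C/\gamma}. \tag{9}$$

*Proof.* Apply Lemmas 1 and 3 to a flat maximizer and an arbitrary cover. This gives the first inequality in (9). For $\gamma\le\epsilon^2/(8\ln T)$ it implies $v(\gamma)<\tau$, so $\mathcal N$ has no $\gamma$-flat point. The bound on the algorithm follows as in Theorem 2.

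For the second inequality, take any threshold $\tau'>v(\gamma)$. Theorem 1 gives a cutting-plane proof of cost $2^{O(1/\gamma)}$ for $\{M:F(M)\ge\tau'\}$. Proposition 1 turns it into a cover by at most $2^{C/\gamma}$ sets $P$, with $F<\tau'$ on each $\mathcal H(P)$. Let $\tau'$ decrease to $v(\gamma)$. ∎

Thus the single function $v(\gamma)$ bounds the value of the best partition from both sides, in every dimension.

## VI. Optimality of the Exponent

The Gap Exponential Time Hypothesis (Gap-ETH) [16], [17] concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It asserts that, for some $\beta>0$, no algorithm running in time $O(2^{\beta n})$ distinguishes satisfiable formulas from those in which every assignment violates at least a $\beta$ fraction of the clauses.

**Lemma 4.** *Fix $0<\eta\le1/4$. For all large $N$, there is a set $\mathcal S\subseteq\{\pm1\}^N$ of size at most $\lceil e^{17\eta^2N}\rceil$ such that $\max_{\sigma\in\mathcal S}\sigma^\top v\ge\eta\|v\|_1$ for every $v\in\mathbb R^N$.*

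*Proof.* Fix $v$ with $\|v\|_1=1$, and let $E$ be the event $\sigma^\top v\ge2\eta$. Draw independent signs with means $4\eta\operatorname{sign}(v_i)$. Then $\sigma^\top v$ has mean $4\eta$ and is at most one, so $E$ has probability at least $2\eta$.

The density of this law with respect to the uniform law has second moment at most $(1+16\eta^2)^N$. By Cauchy–Schwarz, $E$ has uniform probability at least $4\eta^2e^{-16\eta^2N}$.

The $\ell_1$ unit sphere has an $\eta$-net in $\ell_1$ of size at most $(3/\eta)^N$. Draw $\lceil e^{17\eta^2N}\rceil$ uniform sign vectors. The probability that they all miss $E$ for some net point is at most $(3/\eta)^N\exp(-4\eta^2e^{\eta^2N})$, which is less than one for large $N$. Passing from the net to the sphere loses at most $\eta$. ∎

**Theorem 4.** *Assume Gap-ETH. There are $c_0,\epsilon_0>0$ such that the following holds for every fixed $\epsilon\in(0,\epsilon_0)$. Given $T$ and a network with two hidden layers and encoding length $s$, no algorithm distinguishes $f^*\ge0$ from $\hat f_T+\epsilon L<0$ in time $T^{c_0/\epsilon^2}s^{O(1)}$.*

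*Proof.* We first put the formula in a convenient form. The linear-size reduction of [18] bounds the number of occurrences of each variable. Next, replace each clause $A_1\vee A_2\vee A_3$ by the requirement that exactly one literal be true in each of
$$(\neg A_1,g_1,g_2),\qquad(g_2,A_2,g_3),\qquad(g_3,g_4,\neg A_3),$$
where the $g_i$ are new variables. These requirements can be met exactly when the clause is true.

We obtain $m$ equations $\ell_j(x)=1\pm x_{j_1}\pm x_{j_2}\pm x_{j_3}=0$ in $n$ variables. Each variable occurs between 1 and $D=O(1)$ times. After decreasing $\beta$, time $O(2^{\beta n})$ does not suffice to distinguish systems solvable over $\{\pm1\}^n$ from those in which every such point violates at least $\beta m$ equations. Put $N=n+m$.

On the ball $\|x\|^2\le n$, consider
$$f(x)=-\sum_i\operatorname{ReLU}(1-|x_i|)-\sum_j\operatorname{ReLU}(|\ell_j(x)|).$$
The first layer computes each $|t|$ as $\operatorname{ReLU}(t)+\operatorname{ReLU}(-t)$. Both weight matrices have bounded spectral norm, $\|c\|=\sqrt N$, and the radius is $\sqrt n$. Hence $L\le C_1N$ for a constant $C_1$. If the system is solvable, then $f^*=0$.

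Suppose that the system is of the second kind. Let $\rho(x)\in\mathbb R^N$ list the residuals $x_i^2-1$ and $\ell_j(x)$. Rounding $x_i$ to a nearest sign moves it by at most $|x_i^2-1|$. At the rounded point, each violated equation has a residual of absolute value at least 2. Thus $D\|\rho(x)\|_1\ge2\beta m$. Since $N\le4m$,
$$\|\rho(x)\|_1\ge\beta'N\quad\text{for all }x,\qquad\beta'=\beta/(2D). \tag{10}$$

Next we bound the SDP value. Let $M=(y,Y)$ be an input block in the unscaled coordinates, so that $\operatorname{tr}Y\le n$. By (8), every neuron satisfies $\vec e\cdot\vec z\le(\vec e\cdot\vec\chi+\|\vec\chi\|)/2$. The relaxed value of $|x_i|$ is therefore at most $\sqrt{Y_{ii}}$. The corresponding second-layer neuron has value at least
$$(1-\sqrt{Y_{ii}})_+\ge\tfrac12(1-Y_{ii})_+.$$
The trace bound gives $\sum_i(1-Y_{ii})_+\ge\frac12\sum_i|1-Y_{ii}|$. By (1), the second-layer neuron for equation $j$ has value at least $|\ell_j(y)|$. Applying $M$ to $\rho$ entrywise, we conclude that
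$$F(M)\le-\tfrac14\|M[\rho]\|_1. \tag{11}$$

Take $\eta=8C_1\epsilon/\beta'$, which is at most $1/4$ if $\epsilon_0$ is small enough. Let $\mathcal S$ be as in Lemma 4, and put $T=\lceil e^{17\eta^2N}\rceil$. By (10), the sets
$$P_\sigma=\{x:\ \|x\|^2\le n,\ \sigma^\top\rho(x)\ge\eta\beta'N\},\qquad\sigma\in\mathcal S,$$
cover the input ball. The moment pair of any distribution on $P_\sigma$ has $\|M[\rho]\|_1\ge\eta\beta'N$. By (11), $\hat f_T\le-2\epsilon C_1N$, and so $\hat f_T+\epsilon L<0$.

The reduction only constructs the network and $T$, not the cover. Since $T=2^{O(\epsilon^2n)}$, an algorithm as in the statement would distinguish the two kinds of systems in time $2^{O(c_0n)}n^{O(1)}$. This is impossible for small $c_0$. ∎

## VII. Conclusion

This paper gives instance-wise answers to the two design questions of [4]. The directions can be read from the eigenvalue problem (3). At any fixed accuracy, the number of cuts is then polynomial in the size of the best certificate or Euclidean input partition. Under Gap-ETH, the degree of this polynomial is optimal up to a constant factor.

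The guarantees have limits. Theorem 3 compares methods that use the same neuron constraints (1) on every piece, so it does not cover fixing activation signs or recomputing hidden-layer bounds. Theorem 2 allows $\ell_\infty$ inputs and cuts on hidden neurons, but it is informative only when the competing proof has a substantial margin. Finally, the constants in Theorem 1 are large, and we make no claim about practical running time.
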